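# Calibrated Tournament Cores: The Complexity of Posterior Top-Cycle and Uncovered-Set Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of posterior inference for the Top Cycle (TC) when the edges of a tournament are independent with arbitrary probabilities. A deterministic, continuously differentiable layer returns all $n$ membership probabilities to relative error $\varepsilon$, and the joint law of TC to total variation $\varepsilon$, in $n^2\,2^{O(\sqrt{\log(n/\varepsilon)})}$ arithmetic operations. This is almost linear in the number of pairs and subpolynomial in $1/\varepsilon$. No margin assumption is needed. The same cost covers set likelihoods, their gradients, near-optimal F1 decisions, and the probability of any conjunction of reachability demands. The dependence on accuracy is tight: exact evaluation is #P-hard, and the Exponential Time Hypothesis (ETH) excludes a dependence of $2^{o(\sqrt{\log(1/\varepsilon)})}$. For the Uncovered Set (UC), and for TC truncated at any fixed depth of at least two, relative approximation is NP-hard and ETH excludes a subpolynomial dependence even for additive error.

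## 1 Introduction

Finitely many pairwise comparisons leave a majority relation uncertain, and the relation may contain cycles. An evaluator then needs the probability that an alternative belongs to the leading set. The *Top Cycle* (TC) contains the alternatives with a directed path to every opponent. The *Uncovered Set* (UC) requires these paths to have at most two edges.

Soft Tournament Equilibrium (Alqithami, 2026) offers two summaries of this uncertainty. Its smooth scores can be differentiated, but they are not probabilities. The full-depth TC score costs $O(n^4)$, and its reported mean error reaches 0.847 on long paths with 96 alternatives. Its posterior frequencies estimate probabilities, but they come from sampling hard tournaments. They are therefore not differentiable and do not resolve the small probabilities on which a logarithmic loss depends. That work leaves scalable, faithful TC inference open.

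The exact posterior probability is a polynomial in the edge probabilities. It is smooth, calibrated under the model, and correct on every hard tournament. The obstacle is that it sums over $2^{\binom n2}$ tournaments. We ask how quickly it can be evaluated.

We contribute an algorithm and matching lower bounds. The TC posterior and its gradient can be approximated in almost linear time (Theorem 1). Non-membership probabilities also admit relative approximation (Theorem 2). Under ETH the optimal dependence on accuracy is $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$ (Theorem 3), and no comparable algorithm exists at bounded depth (Theorem 4). The main new ingredient is a correlation inequality (Lemma 1): an unlikely cut remains unlikely after conditioning on any reachability requirement, however rare that requirement is.

**Relation to prior work.** For independent, non-identical edges, Saile and Suksompong (2018) and Manurangsi and Suksompong (2021) give conditions under which tournament solutions select every alternative with high probability. Aziz et al. (2015) decide possible and necessary membership. Winning probabilities under other rules are studied by Mattei et al. (2012) and Imber and Kimelfeld (2021).

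The closest algorithms concern network reliability, because reachability from one source has the same law under random orientations as under independent arcs (McDiarmid, 1981). Feng, Fu, and Guo (2026) give a randomized relative approximation of one two-terminal probability, costing $\widetilde O(n^3\varepsilon^{-2})$ on a dense graph. They also show that the complementary probability is #BIS-hard to approximate. Chen and Liu (2026) give randomized schemes for root-to-all reliability, hence for TC membership, and for strong orientations, with much larger polynomial costs. Those results hold on all graphs. On tournaments, ours are deterministic, almost linear, and subpolynomial in $1/\varepsilon$, and they allow arbitrarily many sources.

Several tools are borrowed. Restricting attention to small cuts follows Karger (1999). Fomin and Pilipczuk (2013) introduced the use of integer partitions to count small cuts in nearly transitive tournaments, and Lemma 2 is a weighted estimate of that kind. Expressing cuts through scores goes back to Landau (1953); Barbero et al. (2017) use the fractional version. Decomposing by the least dominant set is classical for uniform tournaments (Moon and Moser, 1962).

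## 2 Statistical target and dominant sets

Let $V=\{1,\dots,n\}$ with $n\ge2$. The tournament $T$ has edge $a\to b$ with probability $q_{ab}=1-q_{ba}\in[0,1]$, independently over unordered pairs. In posterior inference, $q_{ab}$ is the posterior probability of the majority orientation. The targets are
$$p(S)=\Pr\{\mathrm{TC}(T)=S\},\qquad \pi_a=\Pr\{a\in\mathrm{TC}(T)\}.$$
Gradients are taken with respect to the logits $z_{ab}=\log(q_{ab}/q_{ba})$, $a<b$, at points where every $q_{ab}\in(0,1)$.

**Definition 1 (Dominant sets and monotone events).** A nonempty set is *dominant* if each of its members beats each nonmember. Write $\mathcal D(T)$ for the family of dominant sets. An event $\mathcal E$ is *monotone* if $T\in\mathcal E$ and $\mathcal D(T')\subseteq\mathcal D(T)$ imply $T'\in\mathcal E$.

Two dominant sets are nested, since otherwise some pair would be oriented both ways. No path enters a dominant set, and the vertices that reach a given vertex form one. Thus $s$ reaches $t$ exactly when no dominant set contains $t$ and omits $s$, and TC is the least dominant set.

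For disjoint $A,B$ and nonempty $S$, put
$$w(A,B)=\prod_{a\in A,\,b\in B}q_{ab},\qquad w(S)=w(S,V\setminus S),\qquad \mu(S)=\sum_{a\in S,\,b\notin S}q_{ba}.$$
Here $\mu(S)$ is the expected number of edges entering $S$. The set $S$ is dominant with probability $w(S)\le e^{-\mu(S)}$.

**Reachability queries forbid dominant sets.** For a family $\mathcal B$ of nonempty proper subsets of $V$, let
$$Z(\mathcal B)=\Pr\{\mathcal D(T)\cap\mathcal B=\varnothing\}.$$
This event is monotone. A *demand set* $I$ is a set of ordered pairs $(s,t)$ with $s\ne t$, each requiring that $s$ reach $t$. All demands hold with probability $Z(\mathcal B_I)$, where $\mathcal B_I$ consists of the sets that contain $t$ and omit $s$ for some $(s,t)\in I$. TC membership and strong connectivity are special cases.

**Cost conventions.** An *operation* is an arithmetic step, comparison, or memory access. *Time* means bit complexity on rational input of length $N$.

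## 3 Calibrated Top-Cycle inference

### 3.1 Candidate sets and smooth gates

Given $0<\varepsilon\le1/2$, set
$$L=4\lceil\log_2(n^4/\varepsilon)\rceil+64,\qquad \mathcal F=\{S\ne\varnothing:\mu(S)<L+1\}.$$
Let $\phi(x)=1$ for $x\le0$, $\phi(x)=1-3x^2+2x^3$ on $[0,1]$, and $\phi(x)=0$ for $x\ge1$. The *gate* of $S$ is $\theta_S=\phi(\mu(S)-L)$. Gates vanish outside $\mathcal F$, and $\theta_V=1$. They keep the output differentiable when a set enters or leaves the list.

### 3.2 Joint law and membership

Define
$$g(S)=1-\sum_{\varnothing\ne R\subsetneq S}\theta_R\,g(R)\,w(R,S\setminus R),\tag{1}$$
$$\widehat p(S)=\theta_S\,g(S)\,w(S),\qquad \widehat\pi_a=\sum_{S\ni a}\widehat p(S).\tag{2}$$
For a query $\mathcal B$, let $\widehat Z(\mathcal B)$ be the value of $g(V)$ after replacing each $\theta_R$ in Eq. (1) by $\theta_R\mathbf 1\{R\in\mathcal B\}$.

> **Algorithm 1: Calibrated TC forward pass**
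>
> **Input:** orientation probabilities $q$ and accuracy $\varepsilon$.
> 1. Sort the alternatives by expected losses $d_a=\sum_{b\ne a}q_{ba}$.
> 2. List $\mathcal F$ and build a table of prefix products (Appendix A.5).
> 3. Evaluate the gates, and then Eq. (1) on $\mathcal F$ in order of increasing size.
> 4. **Return** $\widehat p$ and $\widehat\pi$ from Eq. (2).

## 4 Error bounds and computational limits

Appendices A and B contain the proofs. The upper bounds hold for every $q$.

**Theorem 1 (Almost-linear posterior inference).** *Algorithm 1 uses $n^2\,2^{O(\sqrt{\log(n/\varepsilon)})}$ operations, and time $N^{O(1)}2^{O(\sqrt{\log(1/\varepsilon)})}$ in exact arithmetic. It has the following properties.*

*(a) $\widehat p$ is a probability distribution on at most $n\,2^{O(\sqrt{\log(n/\varepsilon)})}$ sets, within total variation $\varepsilon$ of $p$.*

*(b) For every alternative $a$ and every family $\mathcal B$,*
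$$\pi_a\le\widehat\pi_a\le(1+\varepsilon)\pi_a,\qquad Z(\mathcal B)\le\widehat Z(\mathcal B)\le(1+\varepsilon)Z(\mathcal B).$$
*Evaluating $\widehat Z(\mathcal B)$ has the same cost, plus one test of membership in $\mathcal B$ per listed set. For any demand set, these tests fit within the stated bound.*

*(c) All outputs are continuously differentiable in $q$. If $Z(\mathcal B)>0$, then*
$$\|\nabla_z\log\widehat Z(\mathcal B)-\nabla_z\log Z(\mathcal B)\|_1\le\varepsilon,$$
*and the same holds for $\widehat\pi_a$ and $\pi_a$. A backward pass has the same operation bound as the forward pass.*

A union bound shows that the omitted sets have small total probability. This does not give (b), because $Z(\mathcal B)$ may be far smaller than the omitted mass. The following inequality makes the error proportional to the answer.

**Lemma 1 (Conditional cut bound).** *For every monotone event $\mathcal E$ and every nonempty $S\subsetneq V$,*
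$$\Pr\{\mathcal E\text{ holds and }S\text{ is dominant}\}\le e^{1-\mu(S)}\Pr(\mathcal E).$$

Part (c) also gives a lower bound on the training signal. Suppose a label places $a$ in TC, while some nonempty $S\not\ni a$ has small $\mu(S)$. Conditional on the label, at least one edge enters $S$. Summing Eq. (6) below over these edges gives $\|\nabla_z\log\widehat\pi_a\|_1\ge1-\mu(S)-\varepsilon$, however saturated the logits are.

**Corollary 1 (Likelihoods and set decisions).** *Each of the following can be computed within the operation bound of Theorem 1.*

*(a) The probability that TC equals any specified set, or that the strong components form any specified ordered partition, to relative error $\varepsilon$. When this probability is positive, the gradient of its logarithm is obtained to $\ell_1$ error $\varepsilon$.*

*(b) A set whose expected F1 against TC is within $2\varepsilon$ of the maximum over all subsets of $V$. The same holds for the probability of exact recovery.*

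Equation (1) contains subtractions, but its errors do not grow exponentially.

**Proposition 1 (Numerical stability).** *If numbers $\widetilde g(S)$, $S\in\mathcal F$, satisfy each equation in (1) up to absolute error $\delta$, then $|\widetilde g(S)-g(S)|\le|\mathcal F|\delta$. If every $q_{ab}\ge\gamma>0$, the tolerance $\delta=\varepsilon\gamma/|\mathcal F|^2$ changes $\widehat\pi_a$ by at most $\varepsilon\pi_a$.*

Membership cross-entropy also requires $\log(1-\pi_a)$. A different list of sets gives relative accuracy on this side, although the corresponding problem on general networks is #BIS-hard.

**Theorem 2 (Non-membership and failed demands).** *For every demand set $I$, a deterministic algorithm running in time $N^{O(1)}2^{O(\sqrt{\log(1/\varepsilon)})}$ returns $u$ with*
$$(1-\varepsilon)\bigl(1-Z(\mathcal B_I)\bigr)\le u\le1-Z(\mathcal B_I).$$
*In particular, it approximates $1-\pi_a$ to relative error $\varepsilon$.*

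### 4.1 What cannot be improved

ETH states that, for some $\delta>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$. The next two theorems hold even for posteriors obtained from uniform priors and polynomially many comparisons.

**Theorem 3 (Optimal dependence on accuracy).** *Computing $\pi_a$ exactly is #P-hard. Under ETH, no deterministic algorithm computes it to additive error $\varepsilon$ in time $N^{O(1)}2^{o(\sqrt{\log(1/\varepsilon)})}$.*

The factor $n^2$ is also necessary. If one strongly connected half dominates another, reversing any single edge between them changes TC.

Let $\pi_a^{(K)}$ be the probability that $a$ reaches every opponent in at most $K$ steps. Thus $\pi_a^{(2)}$ is its UC membership probability.

**Theorem 4 (UC and bounded depth).** *Fix $K\ge2$.*

*(a) For every constant $c$, approximating $\pi_a^{(K)}$ within a factor $2^{n^c}$ is NP-hard.*

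*(b) Under ETH, no deterministic algorithm computes $\pi_a^{(K)}$ to additive error $\varepsilon$ in time $N^{O(1)}\varepsilon^{-o(1)}$.*

Truncating path depth makes a soft score cheaper, but it makes the posterior probability harder. The two cores also differ without any complexity assumption.

**Proposition 2 (Exact recovery).** *Every $q$ satisfies $\max_Sp(S)\ge n^{-1}2^{-O(\sqrt{\log n})}$. For infinitely many $n$, there is a $q$ under which UC is uniform on $2^{n/2}$ sets.*

## 5 Interpretation and limitations

| Task | Top Cycle | Uncovered Set |
|---|---|---|
| Membership to relative error | $n^2\,2^{O(\sqrt{\log(n/\varepsilon)})}$ operations | NP-hard |
| Dependence on additive error, under ETH | $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$ | Not $\varepsilon^{-o(1)}$ |
| Best exact-recovery probability | At least $n^{-1-o(1)}$ | Can equal $2^{-n/2}$ |

Calibration here refers to the specified edge law. Parts (a) and (b) of Theorem 1 extend to a finite mixture of independent laws by averaging over its components. Arbitrary dependence, such as that created by shared ballots, is not covered.

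Theorem 2 is polynomial in $n$ rather than almost linear. Partial labels that require one alternative and exclude another receive only the additive guarantee of Theorem 1(a). The constants in $L$ are conservative, and the worst-case bound on $|\mathcal F|$ is large for small panels. We report no experiments and make no claim about measured speed or optimizer convergence.

## 6 Conclusion

Under independent edges, one TC layer can be differentiable, accurate in relative error, and almost linear in the number of pairs. Its dependence on accuracy is optimal under ETH, up to the constant in the exponent. For UC and other bounded-depth cores, relative accuracy is NP-hard. Structured edge dependence and relative accuracy for mixed partial labels remain open.

# Supplementary Materials

**Reading guide.** Appendix A proves three lemmas and derives the upper bounds from them. Appendix B contains the hardness reductions and the exact-recovery comparison.

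## A Proofs and operator properties

### A.1 Proof of Lemma 1

Condition on all edges inside $S$ and all edges inside $V\setminus S$. Let $T^\circ$ be the unique completion in which $S$ is dominant. If $T^\circ\notin\mathcal E$, the conditional probability on the left is zero.

Otherwise, choose $x\in S$ that is reachable within $T[S]$ from every vertex of $S$. Any member of the top cycle of the reversal of $T[S]$ will do. Choose also $y\in\mathrm{TC}(T[V\setminus S])$.

Let $T'$ be any completion containing $x\to y$. A path of $T^\circ$ with both ends on the same side stays on that side, so it survives in $T'$. No path of $T^\circ$ goes from $V\setminus S$ to $S$. In $T'$, every vertex of $S$ reaches every vertex outside $S$ through $x\to y$. Hence the reachability relation of $T'$ contains that of $T^\circ$.

A nonempty set is dominant exactly when no outsider reaches a member. Therefore $\mathcal D(T')\subseteq\mathcal D(T^\circ)$, and $T'\in\mathcal E$. The conditional probability of $\mathcal E$ is thus at least $q_{xy}$. The conditional probability on the left is
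$$w(S)\le q_{xy}\,e^{-(\mu(S)-q_{yx})}\le q_{xy}\,e^{1-\mu(S)},$$
where we used $q_{ab}\le e^{-q_{ba}}$ on every other crossing pair. Averaging over the conditioned edges proves the lemma. ∎

### A.2 Weighted small cuts

**Lemma 2.** *Let $c_{ab}\in[0,\infty]$ satisfy $c_{ab}+c_{ba}\ge1$ for $a\ne b$, and put $c(S)=\sum_{a\in S,b\notin S}c_{ab}$. For every $\beta>0$,*
$$\sum_{S\ne\varnothing}e^{-\beta c(S)}\le n\,e^{2/\beta}.$$

*Proof.* Decreasing weights increases the sum, so assume $c_{ab}+c_{ba}=1$. With $x_a=\sum_{b\ne a}c_{ab}$,
$$c(S)=\sum_{a\in S}x_a-\binom{|S|}2\ge0,\tag{3}$$
and equality holds for $S=V$. By Rado's theorem (1952), any vector satisfying these conditions is a convex combination of permutations of $(0,1,\dots,n-1)$.

Fix $k$. By Eq. (3), the sum over $k$-sets is a convex symmetric function of $x$. It is therefore at most its value at $(0,1,\dots,n-1)$. At that vector, a set with coordinates $s_1<\dots<s_k$ has cost $\sum_i(s_i-i+1)$. These summands are nonnegative and nondecreasing, so they form an integer partition, and this partition determines the set.

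The sum over $k$-sets is thus at most the partition generating function $\prod_{j\ge1}(1-e^{-\beta j})^{-1}$. Its logarithm is
$$\sum_{r\ge1}\frac1{r(e^{\beta r}-1)}\le\frac1\beta\sum_{r\ge1}\frac1{r^2}<\frac2\beta .$$
Summing over $k=1,\dots,n$ completes the proof. ∎

Apply Lemma 2 with $c_{ab}=q_{ba}$, so that $c(S)=\mu(S)$. It gives $|\mathcal F|\le n\,e^{\beta(L+1)+2/\beta}$. Optimizing $\beta$ yields
$$|\mathcal F|\le n\,e^{\sqrt{8(L+1)}}=n\,2^{O(\sqrt{\log(n/\varepsilon)})}.\tag{4}$$

Put $\eta=\sum_{S:\,\mu(S)>L}e^{1-\mu(S)}$. Taking $\beta=1/2$ gives $\eta\le n\,e^{5-L/2}$, and taking $\beta=1/4$ gives $|\mathcal F|\le n\,e^{9+L/4}$. By the choice of $L$,
$$\eta\le\eta|\mathcal F|\le n^2e^{14-L/4}\le\frac{\varepsilon}{7n^2}.\tag{5}$$

### A.3 Probabilistic meaning of the recursion

**Lemma 3.** *Take any numbers $\theta_S\in[0,1]$. Mark each nonempty set $S$ with probability $\theta_S$, independently of the other marks and of $T$. Then the solution $g(S)$ of Eq. (1) is the probability that no marked proper subset of $S$ is dominant in $T[S]$. Moreover, $\theta_Sg(S)w(S)$ is the probability that $S$ is the least marked dominant set of $T$.*

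*Proof.* Define $g$ by the stated probability. If $R$ is dominant in $T[S]$, a subset of $R$ is dominant in $T[S]$ exactly when it is dominant in $T[R]$. Thus $R$ is the least marked dominant set of $T[S]$ exactly when:

- $R$ is marked;
- $R$ beats all of $S\setminus R$;
- no marked proper subset of $R$ is dominant in $T[R]$.

These conditions involve disjoint random variables, so they hold together with probability $\theta_Rw(R,S\setminus R)g(R)$. Dominant sets form a chain. Hence, as $R\subsetneq S$ varies, these events partition the complement of the event defining $g(S)$. This proves Eq. (1). Taking $V$ as the ambient set proves the second statement. ∎

### A.4 Proof of Theorem 1: accuracy

*Joint law.* Mark sets according to the gates. Every set with $\mu(S)\le L$ is marked, including $V$. By Lemma 3, $\widehat p$ is the law of the least marked dominant set. This set differs from TC only if $\mu(\mathrm{TC})>L$, which has probability at most $\eta$. Equations (4) and (5) give (a).

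*Relative error.* Write $Z=Z(\mathcal B)$, and let $\mathcal E$ be the event defining it. Fix a marked family $\mathcal M$ that contains every set with $\mu(S)\le L$. The event
$$\mathcal E_{\mathcal M}=\{\mathcal D(T)\cap\mathcal B\cap\mathcal M=\varnothing\}$$
is monotone and contains $\mathcal E$. On $\mathcal E_{\mathcal M}\setminus\mathcal E$, some set with $\mu(S)>L$ is dominant. Lemma 1, applied to $\mathcal E_{\mathcal M}$, gives $\Pr(\mathcal E_{\mathcal M})-Z\le\eta\Pr(\mathcal E_{\mathcal M})$. Hence
$$Z\le\Pr(\mathcal E_{\mathcal M})\le Z/(1-\eta)\le(1+2\eta)Z.$$

By Lemma 3, $\widehat Z(\mathcal B)$ is the average of $\Pr(\mathcal E_{\mathcal M})$ over the marks, so it obeys the same bounds. The least marked dominant set contains $a$ exactly when no marked dominant set omits $a$. Therefore $\widehat\pi_a=\widehat Z(\{S\ne\varnothing:a\notin S\})$. This proves the inequalities in (b).

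*Gradients.* Write $\widehat Z(\mathcal B)=F(q,\theta(q))$, where $F$ is the probability of the event $\widehat{\mathcal E}$ that no marked member of $\mathcal B$ is dominant. The function $F$ is a polynomial, affine in each gate, and the gates are $C^1$. Thus $\widehat Z$ is $C^1$. The same argument applies to $\widehat p$.

First hold the gates fixed. For any event $G$ of positive probability, differentiating the product measure gives
$$\frac{\partial\log\Pr(G)}{\partial z_{ab}}=\Pr(a\to b\mid G)-q_{ab}.\tag{6}$$
We have $\mathcal E\subseteq\widehat{\mathcal E}$ and $\Pr(\mathcal E\mid\widehat{\mathcal E})\ge1-\eta$. The values of Eq. (6) for these two events therefore differ by at most $\eta$.

It remains to bound the contribution of the gates. Only sets with $L<\mu(S)<L+1$ have a nonzero gate derivative, and $|\partial\theta_S/\partial z_{ab}|\le\frac32\cdot\frac14$. For such a set, the values of $F$ at $\theta_S=0$ and $\theta_S=1$ both lie in $[Z,(1+2\eta)Z]$. Hence $|\partial\log F/\partial\theta_S|\le2\eta$.

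Each coordinate has error at most $\eta+\frac34\eta|\mathcal F|\le2\eta|\mathcal F|$. Summing over the $\binom n2$ coordinates and using Eq. (5) proves the inequality in (c).

### A.5 Proof of Theorem 1: cost

*Listing.* Relabel so that $d_1\le\dots\le d_n$. By Eq. (3), $\mu(S)=\sum_{a\in S}d_a-\binom{|S|}2$. For each size $k$, branch on the vertices in this order. The cheapest completion of a partial choice takes the next available vertices, and prefix sums give its cost in $O(1)$ operations. Discard a branch if it has no completion of cost below $L+1$. Every remaining branch leads to a listed set, so listing takes $O(n^2+n|\mathcal F|)$ operations.

*Short descriptions.* Let $S\in\mathcal F$ have size $k$, and let $[k]=\{1,\dots,k\}$. Put $X=[k]\setminus S$ and $Y=S\setminus[k]$, so $|X|=|Y|$. For $x\in X$ and $y\in Y$, the sum $\mu(S)$ contains $q_{xy}$ and the sum $\mu([k])$ contains $q_{yx}$. Since $[k]$ minimizes $\mu$ among $k$-sets,
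$$|X|^2\le\mu(S)+\mu([k])<2(L+1).$$
The indicator of $S$ is therefore a signed sum of $O(\sqrt L)$ interval indicators: one prefix and some singletons. The same bound holds for $V\setminus S$, and for $S\setminus R$ when $R\subseteq S$ are both listed. Expanding $|R\cap S|$ into intersections of intervals tests $R\subseteq S$ in $O(L)$ operations.

*Products.* Take an $n\times n$ matrix with entries in an abelian group. A prefix table, built in $O(n^2)$ operations, gives each rectangle sum in $O(1)$ operations. By bilinearity, the sum over $R\times(S\setminus R)$ then takes $O(L)$ operations.

Use the group $(\mathbb Z,+)\times(\mathbb R_{>0},\times)$. Encode a positive $q_{ab}$ as $(0,q_{ab})$, a zero as $(1,1)$, and a diagonal entry as the identity. The result records the number of zero factors and the product of the others, which determines $w(R,S\setminus R)$. The same method, applied to the indicator matrix of a demand set $I$ on $(V\setminus S)\times S$, tests whether $S\in\mathcal B_I$.

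The total cost is $O(n^2+n|\mathcal F|+L|\mathcal F|^2)$ operations. Equation (4) gives the claimed bound.

*Backward pass.* At a point with all $q_{ab}\in(0,1)$, hold the ordering and the list fixed. Unlisted gates vanish together with their derivatives, so this does not change the gradient. What remains is a straight-line program. Reverse-mode differentiation multiplies its cost by a constant (Baur and Strassen, 1983).

*Bit lengths.* Let $D$ be a common denominator of the inputs. Each gate is a multiple of $D^{-3}$. Unrolling Eq. (1) expresses $g(S)$ as a signed sum of products of at most $n$ gates and at most $n^2$ edge probabilities. Thus $g(S)\in[0,1]$ is a multiple of $D^{-3n-n^2}$. The partial sums and prefix products likewise have polynomially many bits. This proves the time bound. ∎

### A.6 Proof of Corollary 1

Let $\sigma(C)$ be the probability that $T[C]$ is strongly connected. Then $p(S)=w(S)\sigma(S)$, and the strong components are $C_1,\dots,C_r$, in that order, with probability
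$$\prod_{i<j}w(C_i,C_j)\prod_i\sigma(C_i).$$
The $w$ factors are explicit, and singletons have $\sigma=1$. For each other component, apply Theorem 1 with accuracy $\varepsilon/(2n)$, forbidding all of its nonempty proper subsets. Since $\sum_i|C_i|^2\le n^2$, this proves (a).

For (b), the expectation of a utility in $[0,1]$ changes by at most $\varepsilon$ when $p$ is replaced by $\widehat p$. A maximizer under $\widehat p$ therefore has regret at most $2\varepsilon$. For exact recovery, return a mode of $\widehat p$.

For F1, follow Waegeman et al. (2014). A set $A$ of size $k$ has expected F1 $\sum_{a\in A}\Delta_{a,k}$ under $\widehat p$, where
$$\Delta_{a,k}=\sum_{S\ni a}\frac{2\widehat p(S)}{k+|S|}.$$
For each $k$, the interval descriptions and a difference array give all these values in $O(n+\sqrt L|\mathcal F|)$ operations. Select the $k$ largest and maximize over $k$. ∎

### A.7 Proof of Proposition 1

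For $R\subsetneq S$ in $\mathcal F$, let $A_{S,R}=\theta_Rw(R,S\setminus R)$, and let all other entries be zero. Equation (1) reads $(\mathrm{Id}+A)g=\mathbf 1$.

Let $h(R,S)$ be the probability that no marked $U$ with $R\subsetneq U\subsetneq S$ has $U\setminus R$ dominant in $T[S\setminus R]$. Lemma 3 on $V\setminus R$ gives
$$1-h(R,S)=\sum_{R\subsetneq U\subsetneq S}\theta_U\,h(R,U)\,w(U\setminus R,S\setminus U).$$
Put $B_{S,R}=A_{S,R}h(R,S)$. The identity
$$w(U,S\setminus U)\,w(R,U\setminus R)=w(R,S\setminus R)\,w(U\setminus R,S\setminus U)$$
then yields $AB=A-B$. Hence $(\mathrm{Id}+A)^{-1}=\mathrm{Id}-B$. Its entries lie in $[-1,1]$, which proves the first claim.

The resulting error in $\widehat\pi_a$ is at most $|\mathcal F|^2\delta$. Finally, $\pi_a\ge\gamma$: conditional on $T[V\setminus\{a\}]$, it suffices that $a$ beat one fixed member of its top cycle. ∎

### A.8 Proof of Theorem 2

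Put $c_{ab}=-\log q_{ab}$. Then $w(S)=e^{-c(S)}$ and $c_{ab}+c_{ba}\ge\log4>1$. For a demand $(s,t)$, let
$$\lambda_{st}=\min\{c(S):t\in S,\ s\notin S\}.$$
A demand with $\lambda_{st}=\infty$ fails with probability zero and can be discarded. If none remains, return zero. Otherwise let $\lambda=\min\lambda_{st}$, so that $1-Z(\mathcal B_I)\ge e^{-\lambda}$.

*Residual weights.* By the max-flow min-cut theorem, there is an antisymmetric flow $f_{ab}\le c_{ab}$ from $t$ to $s$ with value $\lambda_{st}$. The residual weights $c'=c-f$ are nonnegative and satisfy $c'_{ab}+c'_{ba}=c_{ab}+c_{ba}$. Every set containing $t$ and omitting $s$ has $c(S)=\lambda_{st}+c'(S)$. Applying Lemma 2 to $c'$ and summing over demands gives
$$\sum_{S\in\mathcal B_I}e^{-\beta(c(S)-\lambda)}\le n^3e^{2/\beta}.$$

Set $H=2\lceil\log_2(n^3/\varepsilon)\rceil+8$. Taking $\beta=1/2$ shows that the members of $\mathcal B_I$ with $c(S)>\lambda+H$ satisfy $\sum w(S)\le\varepsilon e^{-\lambda}$. Optimizing $\beta$ shows that at most $n^3e^{\sqrt{8(H+2)}}$ members have $c(S)\le\lambda+H+2$.

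*Listing.* Replace each finite weight by a rational $\widetilde c_{ab}\in[c_{ab},c_{ab}+n^{-2}]$. Each cut increases by at most one. Let $\widetilde\lambda$ be the resulting minimum, and put
$$\mathcal G=\{S\in\mathcal B_I:\widetilde c(S)\le\widetilde\lambda+H+1\}.$$
This family includes every member with $c(S)\le\lambda+H$ and none with $c(S)>\lambda+H+2$. For each demand, branch on the vertices, using one minimum-cut computation to test whether a partial choice extends to a set within the threshold. This lists $\mathcal G$ in polynomial time per set.

*Evaluation.* Evaluate Eq. (1) exactly on $\mathcal G\cup\{V\}$ with $\theta_S=\mathbf 1\{S\in\mathcal G\}$, forming the products directly. By Lemma 3, $u=1-g(V)$ is the probability that some member of $\mathcal G$ is dominant. A union bound gives
$$0\le1-Z(\mathcal B_I)-u\le\varepsilon e^{-\lambda}\le\varepsilon\bigl(1-Z(\mathcal B_I)\bigr).$$
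The bit lengths are polynomial as in Appendix A.5. ∎

## B Lower bounds

We use the following known results.

- Counting maximum cuts is #P-hard (Jerrum and Sinclair, 1993), and minimum vertex cover is NP-hard.
- Under ETH, there is $\delta>0$ such that minimum vertex cover on $m$ vertices has no $O(2^{\delta m})$ algorithm (Impagliazzo et al., 2001).
- Under ETH, maximum cut on simple graphs with $h$ edges has no $2^{o(h)}$ algorithm. This follows from sparsification (Impagliazzo et al., 2001) and the standard linear-size reductions (Papadimitriou and Yannakakis, 1991).

**Realization by comparison counts.** Under a uniform prior, $j-1$ losses and no wins give orientation probability $2^{-j}$. Every random edge below has this form. A forced edge can be replaced by one that fails with probability $2^{-j}$. Doing so for all forced edges changes any probability by at most $n^2 2^{-j}$. In particular, suppose an ideal probability is a multiple of $2^{-B}$. Taking $j=B+O(\log n)$ and $\varepsilon=2^{-B-3}$, we recover it exactly by rounding an additive approximation.

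### B.1 Proof of Theorem 3

*A balanced digraph.* Let $H$ be a simple graph with $h\ge1$ edges, no isolated vertices, and maximum cut size $\kappa$. Replace each edge $uv$ by a directed cycle $u\to v\to v'\to u'\to u$ with two new vertices. Call the resulting digraph $G$. Its vertex set $W$ has size $m\le4h$.

Each $S\subseteq W$ has equally many entering and leaving arcs; call this number $e(S)$. Fix $S\cap V(H)$. A cut edge of $H$ contributes at most two leaving arcs, attained by exactly one placement of its new vertices. An uncut edge contributes at most one, attained by three placements. Hence $\max_Se(S)=h+\kappa$, and each subset defining a maximum cut extends to exactly $3^{h-\kappa}$ maximizers.

*The tournament.* Add vertices $a,r,r'$. Force $r\to r'$ and $r\to a$, and let $r'$ beat all of $W\cup\{a\}$. For variables $x,s,t$, set:

- $q_{uv}=x$ for each arc $u\to v$ of $G$;
- probability $1/2$ on all other pairs inside $W$;
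- $q_{va}=s$ and $q_{rv}=t$ for each $v\in W$.

The vertex $r$ reaches every vertex, so $a\in\mathrm{TC}$ exactly when $a$ reaches $r$. A shortest such path avoids $r'$, whose only in-neighbor is $r$. Therefore $a\notin\mathrm{TC}$ exactly when, for some $S\subseteq W$, the set $S\cup\{r\}$ is dominant in $T-r'$. Call this event $A_S$. For $|S|=k$,
$$\Pr(A_S)=s^k\,t^{m-k}\,2^{-k(m-k)}\bigl(4x(1-x)\bigr)^{e(S)}.\tag{7}$$

*Isolating single cuts.* An intersection of two or more distinct events $A_S$ is empty unless their sets form a chain. If the least and greatest sets are $S\subsetneq S'$, the intersection has probability $s^{|S'|}t^{m-|S|}$ times a polynomial in $x$. Its degree in $(s,t)$ exceeds $m$.

By inclusion–exclusion, the part of $\Phi(x,s,t)=1-\pi_a$ that has degree $m$ in $(s,t)$ is the sum of Eq. (7) over all $S$. The powers of $4x(1-x)$ are linearly independent. Thus $\Phi$ determines the number of sets with each value of $(|S|,e(S))$. These numbers give $\kappa$ and the number of maximum cuts.

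*Precision.* The polynomial $\Phi$ has degree at most $4h$ in each variable. It can be interpolated in polynomial time from its values on $\{2^{-1},\dots,2^{-(4h+1)}\}^3$. Each value is a multiple of $2^{-B}$, where
$$B=m^2+(4h+1)(4h+2m)=O(h^2).$$
So $O(h^3)$ queries with $\log(1/\varepsilon)=O(h^2)$ recover $\Phi$. This proves #P-hardness under Turing reductions. An algorithm with the running time in the theorem would solve maximum cut in time $2^{o(h)}$. ∎

### B.2 Proof of Theorem 4

Covering problems also underlie the margin-of-victory hardness results of Brill et al. (2022). Here we encode the vertex covers of a graph $H=(W,E)$ with $m$ vertices and minimum cover size $\tau\ge1$.

Use layers $0,\dots,K$. For $i\le K-2$, layer $i$ is a single vertex $a_i$, with $a_0=a$. Layer $K-1$ is $W\cup\{u\}$, and layer $K$ is $E$. Orient the pairs as follows.

- Edges between nonconsecutive layers point toward the lower index.
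- The path $a_0\to\dots\to a_{K-2}\to u$ is forced.
- The vertex $u$ beats all of $W$ and loses to all of $E$.
- For $v\in W$ and $e\in E$, we have $v\to e$ exactly when $v$ is an endpoint of $e$.
- For $v\in W$, the edge $a_{K-2}\to v$ has probability $x_v$.
- The remaining edges are fixed arbitrarily.

Every vertex outside $E$ is within $K$ steps of $a$. An edge raises the layer index by at most one. Hence $e\in E$ is within $K$ steps exactly when $a_{K-2}$ beats one of its endpoints. It follows that
$$\pi_a^{(K)}=\sum_{C\text{ a vertex cover}}\ \prod_{v\in C}x_v\prod_{v\notin C}(1-x_v).\tag{8}$$

*(a)* Set every $x_v=x=2^{-j}$. Then $x^\tau\le\pi_a^{(K)}\le2^mx^\tau$. If the forced edges have total failure probability at most $x^m/2$, the probability lies in $[x^\tau/2,\,2^{m+1}x^\tau]$. For an estimate within a factor $2^{n^c}$, the negative binary logarithm is within $n^c+m+1$ of $j\tau$. Choosing $j>2(n^c+m+1)$ therefore determines $\tau$.

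*(b)* We use block interpolation (Curticapean, 2018). Fix $d$, split $W$ into $\lceil m/d\rceil$ blocks of size at most $d$, and use one variable per block. Equation (8) has degree at most $d$ in each variable. It is determined by its values on $\{2^{-1},\dots,2^{-(d+1)}\}^{\lceil m/d\rceil}$, all of which are multiples of $2^{-(d+1)m}$.

An $N^{O(1)}\varepsilon^{-o(1)}$ algorithm recovers each value in time $2^{o(m)}$. Interpolate one variable at a time, and then set all variables equal. The least degree of a nonzero term is $\tau$. The total time is $(d+1)^{\lceil m/d\rceil}2^{o(m)}$. For any $\delta>0$, a sufficiently large fixed $d$ makes this $O(2^{\delta m})$, contradicting ETH. ∎

### B.3 Proof of Proposition 2

Take $\varepsilon=1/2$. TC belongs to $\mathcal F$ with probability at least $1-\eta\ge1/2$, so Eq. (4) gives the first claim.

For the second, take a regular tournament on an odd number $m\ge3$ of vertices. Every vertex reaches every other in at most two steps, since an unreachable opponent would have strictly larger outdegree. Replace each vertex by a pair that inherits its external edges, and orient each pair by an independent fair coin.

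The winner of a pair reaches every opponent in at most two steps. The loser cannot reach its partner in two steps, because the two have the same external neighbors. UC therefore consists of the $m$ winners and is uniform on $2^m=2^{n/2}$ sets. ∎
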